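# When Can Langevin Augmentation Keep Its Masks? A Sharp Receptive-Field Threshold for Smooth Organs with Local Texture

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin data augmentation moves a medical image toward another domain and reuses the original segmentation mask. Its training objective only matches distributions, which does not preserve content in general. We prove that locality closes this gap in a model with one smooth organ of size $\ell$ pixels in dimension $d\ge2$. The organ has bounded complexity and spread-out normals, and its appearance is generated from the pixel mask by an arbitrary local random rule.

Suppose that rendering, chain and segmenter are translation-equivariant, with total receptive radius $R\le c\ell^{1/(d+1)}$. Then, up to one global shift, the expected number of wrong pixels per unit of boundary is at most a constant times the distance between the *laws* of the predicted and true masks, plus $O(\ell^{-(d-1)/(d+1)}\log\ell)$. The bound does not grow with $R$. The shift is zero when the organ stays in a field of view of size $O(\ell)$. In this model the result justifies retaining the mask, and it gives a label-free bound on the error in an unseen domain with the same distribution of shapes.

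The exponent $1/(d+1)$ is optimal in every dimension. In the plane, a chain of radius $O(\ell^{1/3})$ can be an exact fixed point of contrastive divergence and still corrupt order $\ell$ pixels.

## 1. Introduction

Segmentation networks trained at a few hospitals often fail at the next one. A common remedy is to synthesize images that lie between the available domains. LangDAug (Tiwary et al., 2025) trains an energy-based model for each ordered pair of domains. A Langevin chain started in the first domain should end up distributed like the second. Its iterates join the training set, labeled with the mask of the starting image.

The method depends on this last step being correct. Tiwary et al. support it by visual inspection, and their theory analyzes one Langevin step with the label taken as given. Yet the training objective never sees a mask. Its gradient vanishes once the end of the chain has the right law, even if the chain has exchanged the anatomy of one patient for that of another. This is the basic obstruction to unpaired translation (Moriakov et al., 2020), and distribution matching has been observed to add and remove tumors (Cohen et al., 2018).

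We ask whether convolutional structure removes the obstruction. A chain with receptive radius $R$ can move a boundary by $R$ pixels, so one might expect an error of order $R$ per unit of boundary. Below a threshold on $R$, matching the distribution forces that error to vanish as the organ grows. Our contributions concern one smooth organ of bounded complexity with locally generated appearance (Section 3):

1. **Rigidity.** For $R\le c\ell^{1/(d+1)}$, the paired segmentation error of every local random map is controlled, up to a global shift, by an unpaired distance between laws (Theorem 4.1). For larger $R$, an extra term of order $R$ suffices.
2. **Label retention and unseen domains.** Suppose that domains share their shape distribution and field of view. Then retained masks are, up to a constant factor and a vanishing term, as accurate as a local segmenter is on the real target domain. The error on an unseen domain is controlled without any assumption relating its appearance to that of the sources (Corollaries 4.2 and 4.3).
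3. **Sharpness.** The threshold exponent is optimal in all dimensions, and the counterexamples are realized by Langevin chains (Theorem 4.4).

## 2. Related Works

### 2.1. Identifiability of Unpaired Translation

Short-run Langevin training goes back to Nijkamp et al. (2019), and Zhao and Chen (2021) applied it to translation. Its fixed points match statistics of the data (see also Agoritsas et al., 2023), which says nothing about how an input is paired with its output.

Galanti et al. (2018) hypothesized that the simplest distribution-matching map is the semantically correct one. Our theorem proves a statement of this kind for masks, with receptive radius as the measure of simplicity.

Existing identifiability theorems use linear translators (Gulrajani and Hashimoto, 2022), auxiliary variables (Shrestha and Fu, 2024), sparsity with a paired anchor (Shrestha et al., 2026), or preservation of latent distances (Syrota et al., 2026). Closest in spirit, Mariooryad et al. (2022) identify a symbol-by-symbol channel from the correlations of a Markov sequence. These works seek to determine the whole translator. Here the translator may be nonlinear, random and far from unique, and only its effect on the mask is determined.

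### 2.2. Shape Priors and Local Rules

Matching predicted masks to a distribution of shapes is an established heuristic for adaptation (Tsai et al., 2018) and failure detection (Liu et al., 2019). General adaptation bounds contain a term that requires target labels (Ben-David et al., 2010). Corollary 4.3 has no such term.

Our proof draws on several older ideas. Agreement between conditionally independent predictors is used as in co-training (Dasgupta et al., 2001). Describing a local rule by how it moves half-spaces is standard for cellular automata (Willson, 1978). The scale $\ell^{1/(d+1)}$ is the classical size of a face of the lattice hull of a smooth body (Jarník, 1926; Bárány and Larman, 1998; see also de Vieilleville et al., 2007). To our knowledge, no earlier result uses this scale to bound paired error by unpaired error.

## 3. Problem Setup

### 3.1. Shapes

Fix $d\ge2$ and $\Lambda\ge2$. Images live on the pixel grid $G=\mathbb Z^d/N\mathbb Z^d$ inside the torus $\mathbb R^d/N\mathbb Z^d$, where $N\ge10\Lambda\ell$. We write $D(x,r)$ for a closed ball, $|S|$ for volume, $\#S$ for the number of pixels in $S$, $\sigma$ for surface measure, and $dn$ for the uniform probability measure on the unit sphere.

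A nonempty compact set $A$ is **regular** if it has diameter at most $\Lambda\ell$ and every $y\in\partial A$ has a unit normal $n_A(y)$ with the following property. The ball $D(y-\ell n_A(y),\ell)$ lies in $A$, and the interior of $D(y+\ell n_A(y),\ell)$ misses $A$.

The set is **tame** if every $(d-1)$-dimensional ball of radius $r$ contains a $(d-1)$-dimensional ball of radius $r/\Lambda$ that lies inside $A$ or misses $A$. Convex sets are tame for $\Lambda\ge4$. Semialgebraic sets of bounded complexity, such as regions bounded by splines, are tame for suitable $\Lambda$. Indeed, a nonzero polynomial of bounded degree has constant sign on a proportional sub-ball of any ball.

A random shape $A$ is **admissible** if it is almost surely regular and tame, and
$$\mathbb E\,\sigma\{y\in\partial A:n_A(y)\in\Omega\}\le\Lambda\ell^{d-1}\int_\Omega dn\quad\text{for all Borel }\Omega .$$
For suitable $\Lambda$, the last condition holds for convex shapes with radii of curvature $O(\ell)$, and for any regular shape given a uniformly random orientation. The shape is **confined** if it lies in a fixed ball of radius $\Lambda\ell$. Its **mask** is $Y=A\cap G$, which we also view as a binary image.

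### 3.2. Local Maps and Langevin Augmentation

A random map between images is **$R$-local** if its output at each pixel $u$ is one fixed function of the input and the noise in the window $D(u,R)$. The noise is an i.i.d. field independent of $A$. Radii add under composition.

A source image $X_0$ is the output of an unknown $R_0$-local map applied to $Y$. This allows blur, correlated textures and non-Gaussian noise. A convolutional energy has the form $E(x)=\sum_u e(x|_{D(u,\rho)})$, and its Langevin chain is
$$X_{j+1}=X_j-\tfrac{\beta^2}{2}\nabla E(X_j)+\beta\xi_j ,$$
with standard Gaussian fields $\xi_j$. Each step is $2\rho$-local, whatever the weights and the step size. If $X_K$ has the law of the target domain, the contrastive divergence gradient is zero.

### 3.3. Paired and Unpaired Errors

For a random mask $\hat Y$ and a shift $z\in\mathbb R^d$, the **paired error** is
$$\operatorname{err}_z(\hat Y)=\ell^{1-d}\,\mathbb E\,\#\big(\hat Y\triangle(A+z)\big).$$
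Since $\sigma(\partial A)\asymp\ell^{d-1}$, this counts wrong pixels per unit of boundary. The expected Dice deficit is $O(\operatorname{err}_0/\ell)$.

The **unpaired error** $\mathcal W(\hat Y,Y)$ is the minimum of $\ell^{1-d}\mathbb E\#(\hat Y\triangle Y')$ over all couplings in which $Y'$ has the law of $Y$. Clearly $\mathcal W\le\operatorname{err}_0$. We prove a converse.

## 4. Theoretical Analysis

**Analysis Overview.** We first show that, at scale $\ell^{1/(d+1)}$, any two boundaries with the same normal share an identical patch of pixels. A local map must therefore displace them by about the same amount. If its output looks like a smooth shape, independence of the noise at distant pixels forces that amount to be nearly deterministic. The mean support function then bounds the displacement from above by that of a translation, and the mean volume bounds it from below. All proofs are in Appendix A.

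**Notations.** Constants $c,C>0$ depend only on $d$ and $\Lambda$. Put
$$M=\ell^{1/(d+1)},\qquad \omega=M^{1-d}\log\ell .$$
For a regular set $S$, let $\bar x(S)$ be its centroid and $h_S(n)=\max_{x\in S}(x-\bar x(S))\cdot n$ its centered support function.

**Theorem 4.1 (Rigidity).** *Let $A$ be admissible, and let $\hat Y$ be the output of an $R$-local map applied to its mask, where $R\ge1$ is an integer. Let $B$ be any random regular set on the same probability space, and put*
$$\varepsilon=\ell^{1-d}\,\mathbb E\#(\hat Y\triangle B)+\ell^{1-d}\big|\mathbb E|B|-\mathbb E|A|\big|+\int|\mathbb Eh_B-\mathbb Eh_A|\,dn .$$
*There is a deterministic vector $z$ such that:*

1. *For every $R$, $\ \operatorname{err}_0(\hat Y)+|z|\le C(\varepsilon+R)$.*
2. *If $R\le cM$, then $\ \operatorname{err}_z(\hat Y)\le C(\varepsilon+\omega)$.*

*If $A$ and $B$ are confined to the same ball, one can take $z=\mathbb E\bar x(B)-\mathbb E\bar x(A)$. In particular, both bounds hold with $\varepsilon=\mathcal W(\hat Y,Y)$, and then $z=0$ if $A$ is confined.*

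The theorem needs much less than equality of laws. It suffices that predictions resemble smooth shapes with the right mean volume and mean support function. These are averages that require no pairing of images with masks. The shift is unavoidable in general, because a one-pixel translation is local and preserves the law of a uniformly placed organ.

**Corollary 4.2 (Label retention).** *Let $A$ be admissible and confined, and let $X_j$ be as in Section 3.2. Let $(X^*,Y^*)$ be a target domain whose masks have the law of $Y$. For an $R_1$-local segmenter $f$, put*
$$e^*=\ell^{1-d}\mathbb E\#(f(X^*)\triangle Y^*),\qquad\kappa_j=\mathcal W(f(X_j),f(X^*)).$$
*If $R_0+2\rho K+R_1\le cM$, then:*

1. *$\operatorname{err}_0(f(X_K))\le C(e^*+\kappa_K+\omega)$.*
2. *For each $j\le K$, some local segmenter recovers the retained mask from $X_j$ with at most twice this bound.*
3. *If also $R_0+4\rho K+R_1\le cM$, a single local segmenter $g$ satisfies $\operatorname{err}_0(g(X_j))\le2C(e^*+\kappa_{K+j}+\omega)$ for all $0\le j\le K$.*

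When training matches the target law, $\kappa_K=0$. If the chain also stays near that law for $K$ more steps, part 3 shows that the labels along the whole chain are nearly consistent with one segmenter.

**Corollary 4.3 (Unseen domains).** *Let $A$ be admissible and confined. Let $X$ be generated from $Y$ by any $R_0$-local map, and let $f$ be any $R_1$-local segmenter, with $R_0+R_1\le cM$. Then*
$$\mathcal W(f(X),Y)\le\operatorname{err}_0(f(X))\le C\big(\mathcal W(f(X),Y)+\omega\big).$$

The left side depends only on the law of the unlabeled images and the law of the masks. Minimizing it over a class of such segmenters therefore gives error at most $C(\min_f\operatorname{err}_0(f(X))+\omega)$.

**Theorem 4.4 (Sharpness).** *Let $\Lambda\ge\Lambda_0(d)$ and let $\ell$ be large.*

1. *For $d=2$ and $R=50\lceil\ell^{1/3}\rceil$, there are a confined admissible $A$ and a deterministic $R$-local map $\Phi$ such that $\Phi(Y)$ has exactly the law of $Y$, yet $\#(\Phi(Y)\triangle Y)\ge4\ell$ always.*
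2. *For every $d\ge2$ and every integer $R$ with $CM\le R\le c\ell$, there are an admissible $A$ and a deterministic $R$-local $\Phi$ such that*
$$\mathcal W(\Phi(Y),Y)\le CR\,(M/R)^{d+1},\qquad\inf_z\operatorname{err}_z(\Phi(Y))\ge cR .$$
*If $R\ge C\sqrt\ell$, the unpaired error is exactly zero.*
3. *For either map and any $a,\beta>0$, there is a smooth convolutional energy of radius $R$ whose first Langevin step from $X_0=Y$ is $X_1=a\Phi(Y)+\beta\xi_0$. When the unpaired error is zero, this energy is an exact fixed point of contrastive divergence for the target domain $aY+\beta\xi$.*

Thus part 2 of Theorem 4.1 fails once $R/M\to\infty$, and its part 1 is tight for $C\sqrt\ell\le R\le c\ell$. In the plane, under exact matching of confined shapes, the worst-case number of wrong pixels jumps from $O(\ell^{2/3}\log\ell)$ to at least $4\ell$ as $R$ grows by a constant factor.

## 5. Conclusion

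For smooth organs with local texture, a sufficiently local map that produces the right distribution of masks produces nearly the right mask for each patient, up to a common shift. The guarantee breaks down at the radius where a window of pixels begins to reveal curvature.

**Limitations.** The results are asymptotic, the constants are not optimized, and we report no experiments. We treat one structure and stride-one convolutions, with appearance depending on the shape only through its pixel mask. The released LangDAug energy has a global receptive field and is not covered. We assume that training achieves a small discrepancy and do not prove that it does.

Image-wide random appearance variables are also excluded, and some such restriction is necessary. If one coin flip sets the brightness of the whole image, a local rule can shift bright images left and dark images right without changing the law of a uniformly placed organ.

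## Impact Statement

The results identify conditions under which synthetic training labels can be trusted. They bound average error within an idealized model and do not certify the segmentation of an individual patient.

## A. Proof of Theoretical Results

The symbol $\lesssim$ hides constants depending only on $d$ and $\Lambda$. We assume $\ell$ is large, since otherwise part 1 of Theorem 4.1 is trivial and part 2 is vacuous. Local arguments take place in $\mathbb R^d$, and all selections are made measurably.

### A.1. Regular Sets

We use these standard consequences of the two-ball condition for a regular set $S$ (Federer, 1959; Walther, 1999).

- **(F1)** The boundary is $C^1$ and $n_S$ is $\ell^{-1}$-Lipschitz. For $|t|\le\ell/2$, the coordinates $y+tn_S(y)$ are injective with Jacobian $\asymp1$, and $|t|$ is the distance to $\partial S$.
- **(F2)** We have $\sigma(\partial S\cap D(x,r))\lesssim r^{d-1}$ for all $x,r$. The reverse bound holds if $x\in\partial S$ and $r\le\ell$.
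- **(F3)** Every point lies in a ball of radius $\ell$ contained in $S$ or in its complement.
- **(F4)** Given any point $y$, let $p$ be a nearest point of $\partial S$ and let $m=n_S(p)$. Put $\delta=|p-y|$ if $y\in S$, and $\delta=-|p-y|$ otherwise. In $D(y,r)$, for $r\le\ell$, the set $S$ agrees with the half-space $\{(x-y)\cdot m\le\delta\}$ except within distance $4r^2/\ell$ of its bounding plane.

For $y\in\partial A$, we write $\delta(y)$ and $m(y)$ for the quantities in (F4) with $S=B$. Thus $\delta(y)$ is the outward displacement of $B$ at $y$.

Let $y_n$ maximize $x\cdot n$ over $A$, so that $n_A(y_n)=n$. Put $\langle F\rangle=\ell^{1-d}\mathbb E\int_{\partial A}F\,d\sigma$. For nonnegative $F$ and $g$, and a random set $S$,
$$\int\mathbb EF(y_n)\,dn\lesssim\langle F\rangle,\qquad\langle g(n_A)\rangle\le\Lambda\int g\,dn,\qquad\big\langle r^{1-d}|S\cap D(y,r)|\big\rangle\lesssim\ell^{1-d}\mathbb E|S|.\tag{1}$$
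The first bound is the area formula with (F1). The second is admissibility. The third is Fubini's theorem with (F2), and it also holds with $\#$ in place of volume.

### A.2. What a Window Can See

We use Khinchin's flatness theorem (see Kannan and Lovász, 1988). It states that if a convex body misses a full-rank lattice, then some nonzero dual vector $w$ satisfies $\max w\cdot x-\min w\cdot x\le C(d)$ over the body.

For a unit vector $n$, let $x_\perp$ be the component of $x$ orthogonal to $n$, and define the cylinder
$$Z_n(r,t)=\{x:|x_\perp|\le r,\ |x\cdot n|\le t\}.$$
For $Q\ge2$, let $k_Q(n)$ be a shortest nonzero $k\in\mathbb Z^d$ with $|k_\perp|\le1/Q$, signed so that $k\cdot n>0$. It is primitive. Put $\tau_Q(n)=1/|k_Q(n)|$, which is nonincreasing in $Q$.

**Lemma A.1.** *There is a constant $C_0\ge1$ such that, with $\tau=\tau_Q(n)$:*

(a) *$Q^{1-d}\lesssim\tau\le1$.*

(b) *The set $\{n:\tau_Q(n)\ge t\}$ has measure $\lesssim Q^{1-d}/t$. Hence $\int\tau_Q\,dn\lesssim Q^{1-d}\log Q$.*

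(c) *Every translate of $Z_n(C_0Q,C_0\tau)$ contains a lattice point.*

(d) *For $r\ge2C_0Q$, every translate of $Z_n(r,t)$ contains at least $cr^{d-1}(t-C_0\tau)$ and at most $Cr^{d-1}(t+\tau)$ lattice points.*

*Proof.* For (a), apply Minkowski's convex body theorem to $Z_n(1/Q,CQ^{d-1})$.

For (b), a fixed $k$ satisfies $|k_\perp|\le1/Q$ on a set of directions of measure $\lesssim(|k|Q)^{1-d}$. Sum over $0<|k|\le1/t$, and then integrate in $t$.

For (c), the width of $Z_n(Q,\tau)$ along a nonzero $k'\in\mathbb Z^d$ is $2(Q|k'_\perp|+\tau|k'\cdot n|)$. This is at least $1$ if $|k'_\perp|>1/Q$. Otherwise $|k'\cdot n|\ge|k'|/2\ge1/(2\tau)$, and the width is again at least $1$. Apply the flatness theorem.

By (c), the cylinder $Z=Z_n(C_0Q,C_0\tau)$ contains a fundamental domain of $\mathbb Z^d$. So any set $S$ satisfies $|\{x:x+Z\subset S\}|\le\#S\le|S+Z|$, which gives (d). ∎

The choice of $M$ ensures that $M^2/\ell=M^{1-d}\lesssim\tau_M(n)$ for every $n$.

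**Lemma A.2 (Common patch).** *There is $c_1\in(0,1)$ with the following property. Let $A,A'$ be regular and tame, and let $y\in\partial A$ and $y'\in\partial A'$ have the same normal $n$. Put $\tau=\tau_M(n)$. Then there are $v\in\mathbb Z^d$ and a point $x$ such that $A$ and $A'+v$ have the same pixels in $D(x,c_1M)$, and*
$$x-y,\quad x-(y'+v)\ \in Z_n(CM,C\tau).$$

*Proof.* Put $k=k_M(n)$ and $\nu=k/|k|$, so that $|\nu-n|\le2\tau/M$. By Lemma A.1(c), we may translate $A'$ by a lattice vector so that $y'-y\in Z_n(C_0M,C_0\tau)$.

By (F4), inside $D(y,2M)$ both sets agree with $\{(p-y)\cdot\nu\le0\}$ outside a slab of thickness $O(\tau)$. So there is a constant $C_1$ such that, for $p\in D(y,2M)$,
$$k\cdot(p-y)\le-C_1\ \Rightarrow\ p\in A\cap A',\qquad k\cdot(p-y)\ge C_1\ \Rightarrow\ p\notin A\cup A'.$$
The masks can therefore differ in this ball only on the planes $P_j=\{k\cdot p=j\}$ with $j\in J=\{j\in\mathbb Z:|j-k\cdot y|<C_1\}$. There are boundedly many such planes.

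Project along $\nu$ onto $\Pi=y+k^\perp$. Let $\mu$ be the covering radius of the lattice $\Gamma=\mathbb Z^d\cap k^\perp$ within $k^\perp$. Since $k$ is primitive, each $\mathbb Z^d\cap P_j$ is a translate of $\Gamma$.

Apply tameness successively to $A$ and $A'$ on each $P_j$, $j\in J$. This gives a ball $U\subset\Pi\cap D(y,M)$ of radius $c'M$, where $c'=\Lambda^{-2(2C_1+1)}$. The part of each $P_j$ over $U$ lies entirely inside or entirely outside $A$, and likewise for $A'$.

*Case 1: $\mu\le c'M/4$.* By (F1), all normals of $A$ and $A'$ in $D(y,2M)$ have positive inner product with $\nu$. A line moving in direction $\nu$ can therefore only exit these sets there. Hence, among the pixels of $D(y,2M)$ over $U$, those in $A$ are exactly $\{k\cdot u\le j_A\}$ for some integer $j_A$. The same holds for $A'$ with an integer $j_{A'}$, and $|j_A-j_{A'}|\lesssim1$.

Choose $w\in\mathbb Z^d$ with $k\cdot w=j_A-j_{A'}$ whose component in $k^\perp$ has length at most $\mu$. Then $w\in Z_n(CM,C\tau)$. Let $x$ be the center of $U$. For a pixel $u\in D(x,c'M/2)$, both $u$ and $u-w$ lie over $U$ and in $D(y,2M)$. Thus
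$$u\in A\iff k\cdot u\le j_A\iff k\cdot(u-w)\le j_{A'}\iff u\in A'+w.$$

*Case 2: $\mu>c'M/4$.* Some ball of radius $\mu/2$ in $k^\perp$ misses $\Gamma$. By the flatness theorem, $\Gamma$ lies in a family of parallel hyperplanes of $k^\perp$ with spacing $\gtrsim M$. So every ball in $\Pi$ of radius $r\le M$ contains a ball of radius $cr$ missing the projection of $\mathbb Z^d\cap P_j$. Applying this for each $j\in J$ gives $x\in\Pi\cap D(y,M)$ such that $D(x,cM)$ contains no pixel of any of these planes. The masks agree on that ball.

In both cases $x\in\Pi\cap D(y,M)$, so $|(x-y)\cdot n|\le2\tau$. The claimed inclusions follow. ∎

### A.3. Coarse Estimates

Call a pixel *deep* if its distance to $\partial A$ exceeds $R$.

**Lemma A.3.** *If $R,\varepsilon\le c\ell$, each of the following has expectation $\lesssim\varepsilon\ell^{d-1}$:*

- *the number of deep pixels in $\hat Y\triangle A$;*
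- *the number of deep pixels in $A\triangle B$;*
- *the volume of $\{x\in A\triangle B:\operatorname{dist}(x,\partial A)>R+2\sqrt d\}$.*

*Proof.* Given $A$, a deep pixel is mislabeled with a fixed probability $p_1$ inside $A$ and a fixed probability $p_0$ outside.

Consider a pixel $u$ and its $2d$ neighbors $u\pm3Re_i$. By (F3), some neighbor has the same $B$-label as $u$. So if $\hat Y_u$ differs from the output at all these neighbors, one of the $2d+1$ pixels lies in $\hat Y\triangle B$.

Their windows are disjoint. If $u$ is more than $4R$ from $\partial A$ on side $j$, this event therefore has conditional probability at least $4^{-d}\min(p_j,1-p_j)$. There are $\gtrsim\ell^d$ such pixels inside $A$ and at least $N^d/2$ outside. Hence
$$\min(p_1,1-p_1)\,\ell^d+\min(p_0,1-p_0)\,N^d\lesssim\varepsilon\ell^{d-1}.$$

If $p_0>1/2$, then $\mathbb E\#\hat Y\ge N^d/4$, whereas $\#B\le N^d/50$. This contradicts $\varepsilon\le c\ell$. If $p_0\le1/2<p_1$, then $\mathbb E\#\hat Y\lesssim(\varepsilon+R)\ell^{d-1}$, whereas $\#B\gtrsim\ell^d$. This is again impossible for small $c$. Thus $p_0,p_1\le1/2$, which proves the first bound. The second follows from the triangle inequality.

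For the third, (F3) provides a pixel within $2\sqrt d$ of $x$ on the same side of $B$. That pixel is deep and lies in $A\triangle B$. ∎

**The shift.** Choose a lift $\tilde A\subset\mathbb R^d$ of $A$. If $B$ meets $A$, let $\tilde B$ be the lift of $B$ meeting $\tilde A$. Otherwise, let $\tilde B$ be a translated copy of $B$ with centroid $\bar x(\tilde A)$. If both shapes are confined to the same ball, always use their lifts to one copy of that ball instead. In every case $\tilde A\cup\tilde B$ has diameter at most $2\Lambda\ell$. Define
$$z=\mathbb E[\bar x(\tilde B)-\bar x(\tilde A)],\qquad H(n)=\max_{\tilde B}x\cdot n-\max_{\tilde A}x\cdot n .$$
Then $\int|\mathbb EH(n)-z\cdot n|\,dn\le\varepsilon$.

**Lemma A.4.** *Suppose $R,\varepsilon\le c\ell$ and $R+2\sqrt d\le b\le\ell/4$. Let $\delta^\circ$ be $\delta$ clipped to $[-2b,2b]$. Then*
$$\int\big(\mathbb E\delta^\circ(y_n)-z\cdot n\big)_+\,dn\lesssim\varepsilon .$$

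*Proof.* Put $I(y)=\int_b^{\ell/2}\mathbf 1\{y-tn_A(y)\notin B\}\,dt$. Lemma A.3 and (F1) give $\langle I\rangle\lesssim\varepsilon$ and $\mathbb P(A\cap B=\emptyset)\lesssim\varepsilon/\ell$. We claim that
$$H(n)\ge\delta^\circ(y_n)-CI(y_n)-C\ell\,\mathbf 1\{A\cap B=\emptyset\}.$$

This is clear if the shapes are disjoint. Otherwise, write $\delta=\delta(y_n)$. If $\delta\ge0$, then $B$ contains $D(y_n,\delta)$. If $\delta<0$, then $B$ has a point at distance $|\delta|$ from $y_n$. Either way $H(n)\ge\delta$, which proves the claim when $\delta\ge-2b$. If $\delta<-2b$, then
$$I(y_n)\ge\min(|\delta|,\ell/2)-b\gtrsim|\delta|,$$
and the claim follows again. Take expectations, integrate in $n$, and use (1). ∎

**Proof of Theorem 4.1, part 1.** If $R$ or $\varepsilon$ exceeds $c\ell$, use $\#A+\#B\lesssim\ell^d$ and $|z|\lesssim\ell$.

Otherwise, there are $O(R\ell^{d-1})$ pixels that are not deep, so Lemma A.3 gives $\operatorname{err}_0\lesssim\varepsilon+R$. Apply Lemma A.4 with $b=R+2\sqrt d$. Since $\delta^\circ\ge-2b$, we get $\int(-z\cdot n-2b)_+\,dn\lesssim\varepsilon$. Hence $|z|\lesssim\varepsilon+R$. ∎

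### A.4. Equal Normals Give Equal Displacements

From now on, fix
$$b=c_1M/10,\qquad Q=b/C_0,\qquad\tau(n)=\tau_Q(n),$$
and clip $\delta$ to $[-2b,2b]$. Note that $\tau(n)\ge\tau_M(n)\gtrsim M^2/\ell$. For a sufficiently large constant $C_2$ and $y\in\partial A$, define
$$\lambda(y)=M^{1-d}\,\#\big((\hat Y\triangle B)\cap D(y,C_2M)\big)+M|m(y)-n_A(y)|+\tau(n_A(y)).$$

**Lemma A.5.** *Let $R\le b$. Take two independent copies of $(A,\hat Y,B)$, the second marked by primes, and condition on $A$ and $A'$. If $y\in\partial A$ and $y'\in\partial A'$ have the same normal $n$, then*
$$\mathbb E|\delta^\circ(y)-\delta'^\circ(y')|\lesssim\mathbb E\lambda(y)+\mathbb E\lambda'(y').$$

*Proof.* Take $x$ and $v$ from Lemma A.2, and translate all primed objects by $v$. Choose a unit vector $e\perp n$, and put
$$Z_1=x+5be+Z_n(2b,2b),\qquad Z_2=x-5be+Z_n(2b,2b).$$
The $R$-neighborhoods of these cylinders are disjoint and lie in $D(x,c_1M)$.

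Let $T_i\in[-2b,2b]$ be a value of $t$ minimizing the number of pixels of $Z_i$ where $\hat Y$ disagrees with $\{(u-x)\cdot n\le t\}$. Break ties by a fixed rule. Define $T_1'$ from $\hat Y'$ in the same way.

By (F4) and Lemma A.2, on $Z_i$ the set $B$ agrees with $\{(u-x)\cdot n\le\delta^\circ(y)\}$ outside a slab of thickness $O(M|m(y)-n|+\tau(n))$. By the upper bound in Lemma A.1(d), the choice $t=\delta^\circ(y)$ gives $O(M^{d-1}\lambda(y))$ disagreements. The minimizer gives no more.

So only $O(M^{d-1}\lambda(y))$ pixels of $Z_i$ lie between the two thresholds. The lower bound in Lemma A.1(d) yields
$$|T_i-\delta^\circ(y)|\lesssim\lambda(y),\qquad\text{and likewise}\qquad|T_1'-\delta'^\circ(y')|\lesssim\lambda'(y').$$

By locality, $T_1$ and $T_2$ are independent. Since the two masks agree on $D(x,c_1M)$, the variables $T_1$ and $T_1'$ have the same law. Also $T_1'$ is independent of $T_2$. Therefore
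$$\mathbb E|T_2-T_1'|=\mathbb E|T_2-T_1|\lesssim\mathbb E\lambda(y).$$
The triangle inequality finishes the proof. ∎

### A.5. Proof of Theorem 4.1, Part 2

By part 1, we may choose $c$ so small that $R,\varepsilon\le cM$ implies $|z|\le b$ and $R+2\sqrt d\le b$.

If $\varepsilon>cM$, then $R\le\varepsilon$, and part 1 gives $\operatorname{err}_z\lesssim\operatorname{err}_0+|z|+1\lesssim\varepsilon$. So assume $\varepsilon\le cM$. Put
$$A_z=A+z,\qquad V=\ell^{1-d}\mathbb E|B\triangle A_z|,\qquad\Theta=\langle M|m-n_A|\rangle .$$
By (1) and Lemma A.1(b), $\langle\lambda\rangle\lesssim\varepsilon+\Theta+\omega$.

**Step 1: A one-sided bound.** For $y\in\partial A$ with normal $n$, apply Lemma A.5 with $y'=y'_n$, the extreme point of the independent copy. Averaging over that copy gives
$$\mathbb E\big[(\delta^\circ(y)-z\cdot n)_+\mid A\big]\lesssim\mathbb E[\lambda(y)\mid A]+\mathbb E\lambda'(y_n')+\big(\mathbb E\delta'^\circ(y'_n)-z\cdot n\big)_+ .$$
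The last two terms are deterministic functions of $n$. Integrate over $\partial A$, and use (1) and Lemma A.4:
$$\big\langle(\delta^\circ-z\cdot n_A)_+\big\rangle\lesssim\varepsilon+\Theta+\omega.\tag{2}$$

**Step 2: Volume.** At distance more than $b$ from $\partial A$, the sets $A$ and $A_z$ agree. By Lemma A.3, the part of $B\setminus A_z$ there has expected volume $\lesssim\varepsilon\ell^{d-1}$.

Now let $x=y+tn$, where $y\in\partial A$, $n=n_A(y)$ and $|t|\le b$. By (F4),
$$x\in B\ \Rightarrow\ t\le\delta^\circ(y)+C\lambda(y),\qquad x\notin A_z\ \Rightarrow\ t\ge z\cdot n-C\lambda(y).$$
Hence (F1) and (2) give $\ell^{1-d}\mathbb E|B\setminus A_z|\lesssim\varepsilon+\Theta+\omega$. Since $|B\triangle A_z|=2|B\setminus A_z|+|A|-|B|$, we obtain
$$V\lesssim\varepsilon+\Theta+\omega.\tag{3}$$

**Step 3: Absorbing the tilt.** For unit vectors $n,m$, $|s|\le r/2$ and any real $\delta$, we have
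$$\big|\big(\{x\cdot n\le s\}\triangle\{x\cdot m\le\delta\}\big)\cap D(0,r)\big|\gtrsim r^{d-1}\big(r|m-n|+\min(|\delta-s|,r)\big).$$
To see this, first let $s=0$, and assume $\delta\ge0$ by symmetry. The symmetric difference contains the wedge $\{x\cdot m\le0<x\cdot n\}$. Also, the volumes of the two half-spaces inside the ball differ by $\gtrsim r^{d-1}\min(\delta,r)$. For general $s$, apply this in $D(sn,r/2)$.

Combining this with (F4), for $y\in\partial A$, $n=n_A(y)$ and $2b\le r\le\ell/2$,
$$r|m(y)-n|+\min(|\delta(y)-z\cdot n|,r)\lesssim r^{1-d}|(B\triangle A_z)\cap D(y,r)|+r^2/\ell.\tag{4}$$

Take $r=LM$ and use (1). This gives $\Theta\le C(V/L+LM^2/\ell)$, with $C$ independent of $L$. Choose the constant $L$ so large that the term $V/L$ is absorbed in (3). Since $V$ is finite and $M^2/\ell\lesssim\omega$, we get $V\lesssim\varepsilon+\omega$.

**Step 4: From volume to pixels.** Take $r=4b$. By (F4) and (4), the set $(B\triangle A_z)\cap D(y,r)$ lies in a slab normal to $n_A(y)$ whose thickness is at most a constant times the right side of (4). Lemma A.1(d) gives
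$$\#\big((B\triangle A_z)\cap D(y,r)\big)\lesssim|(B\triangle A_z)\cap D(y,r)|+M^{d-1}\tau(n_A(y)).$$

By (F2), each pixel within $b$ of $\partial A$ lies in $D(y,r)$ for a set of $y$ of measure $\gtrsim M^{d-1}$. Integrate over $y$, and use Lemma A.3 for the remaining pixels:
$$\ell^{1-d}\mathbb E\#(B\triangle A_z)\lesssim V+\omega+\varepsilon\lesssim\varepsilon+\omega.$$
Adding $\ell^{1-d}\mathbb E\#(\hat Y\triangle B)\le\varepsilon$ proves part 2.

For the last assertion of the theorem, take an optimal coupling $(\hat Y,Y')$ for $\mathcal W$. Draw $B$ from the law of $A$ conditioned on having mask $Y'$. Then $B$ has the law of $A$, so $\varepsilon=\mathcal W(\hat Y,Y)$, and $z=0$ in the confined case. ∎

### A.6. Proofs of the Corollaries

Corollary 4.3 is Theorem 4.1 applied to $\hat Y=f(X)$.

For Corollary 4.2, the triangle inequality gives $\mathcal W(f(X_j),Y)\le\kappa_j+e^*$. Theorem 4.1 then proves part 1.

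Define $g_i(x)_u$ to be the more likely value of $f(X_i)_u$ when the chain starts from $x$. This segmenter is local. The chain is time-homogeneous and its future noise is independent of $(A,X_j)$, so
$$\mathbf 1\{g_i(X_j)_u\ne Y_u\}\le2\,\mathbb P\big(f(X_{j+i})_u\ne Y_u\mid A,X_j\big).$$
Take $i=K-j$ for part 2 and $i=K$ for part 3. ∎

### A.7. Proof of Theorem 4.4

**Part 1.** Put $q=\lceil\ell^{1/3}\rceil$, and define
$$\psi(t)=\begin{cases}t^2&0\le t\le q,\\2q^2-(t-2q)^2&q\le t\le3q,\\(4q-t)^2&3q\le t\le4q,\\0&\text{otherwise.}\end{cases}$$
On $[-q,5q]$, let $F_0(t)=40qt-2t^2$ and $F_1=F_0+\psi$. Both functions are $C^1$ and take integer values at integers. They satisfy $F_i'\in[20q,44q]$ and $F_i''\in[-6,-2]$. So the arcs $\{(F_i(t),t)\}$ have curvature in $[c/\ell,1/\ell]$, and they coincide near their ends.

Extend the arc of $F_0$ by a circular arc of radius $\ell$ until its tangent has turned through $\pi$. Close the curve by a point reflection, and call the enclosed convex set $A_0$. Obtain $A_1$ by replacing the original arc with that of $F_1$.

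By Blaschke's rolling theorem, both sets are regular. The uniform law on $\{A_0,A_1\}$ is confined and admissible for large $\Lambda$. Moreover,
$$\#(A_0\triangle A_1)=\sum_{t\in\mathbb Z}\psi(t)=4q^3\ge4\ell.$$

Call the right ends of two consecutive pixel rows a *step*. Its length is the horizontal position of the upper end minus that of the lower end. By concavity of the right boundary, the steps of $A_i$ with length in $[24q,40q]$ are exactly those between rows $t$ and $t+1$ with $0\le t<4q$.

These lengths equal $F_i(t+1)-F_i(t)$. They are strictly decreasing in $t$, even for $i=0$, and odd for $i=1$. So seeing one such step reveals both $i$ and the position of the window relative to the shape.

Every pixel of $A_0\triangle A_1$ lies in a column spanned by such a step, at vertical distance at most $4q$ from it. This holds for either value of $i$. The pixel therefore sees the whole step within radius $50q$.

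Let $\Phi$ output the label of $A_{1-i}$ when it sees such a step, and copy its input otherwise. Then $\Phi$ exchanges the two masks.

**Part 2.** Let $A$ be a ball with uniform center and radius $\ell$ or $2\ell$, each with probability $1/2$. Put $w=\lfloor R/4\rfloor e_1$. Define $\Phi(Y)_u=Y_{u+w}$ if the window at $u$ is consistent with some ball of radius $2\ell$, and $\Phi(Y)_u=Y_{u-w}$ otherwise.

Let $B=A+w$ for the small radius and $B=A-w$ for the large radius. Then $B$ has the law of $A$, and $\mathbb E\#(B\triangle(A+z))\gtrsim R\ell^{d-1}$ for every $z$.

A pixel $u$ can lie in $\Phi(Y)\triangle B$ only if $A$ has radius $\ell$, the pixel is within $R/4$ of $\partial A$, and some ball $A^*$ of radius $2\ell$ has the same window at $u$. Let $y$ be the nearest point of $\partial A$ to $u$, and let $n=n_A(y)$. We claim that, for a small constant $\gamma>0$,
$$\tau_{\gamma R}(n)>\gamma R^2/\ell.\tag{5}$$

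Suppose not. Choose an orthonormal basis $f_1,\dots,f_{d-1}$ of $n^\perp$. Take the points $y_0,\dots,y_d\in\partial A$ near $y$ with tangential coordinates
$$0,\quad-\tfrac R8f_1,\quad\tfrac R8f_1,\ \dots,\ \tfrac R8f_{d-1}.$$
After dividing tangential coordinates by $R$ and the normal coordinate by $R^2/\ell$, they span a simplex of bounded diameter and volume at least $c$.

By Lemma A.1(c), each cylinder $y_i+Z_n(C\gamma R,C\gamma R^2/\ell)$ contains a pixel inside $A$ and a pixel outside $A$. Here $C$ is independent of $\gamma$. For small $\gamma$ these pixels lie in the window, so the segment joining them meets $\partial A^*$ at a point $x_i$ in the same cylinder. For small $\gamma$, the points $x_i$ span a simplex of volume $\gtrsim R^{d+1}/\ell$.

Let $o$ and $o^*$ be the centers of $A$ and $A^*$. Each $x_i$ is within $O(\gamma R^2/\ell)$ of $\partial A$, so $|o-o^*|\ge\ell/2$. The affine function
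$$x\mapsto(|x-o|^2-\ell^2)-(|x-o^*|^2-4\ell^2)$$
thus has gradient of norm at least $\ell$, and its value at each $x_i$ is $O(\gamma R^2)$. The simplex therefore lies in a slab of thickness $O(\gamma R^2/\ell)$, so its volume is $O(\gamma R^{d+1}/\ell)$. This is a contradiction for small $\gamma$, and (5) follows.

By Lemma A.1(b), the directions satisfying (5) have measure $\lesssim\ell/R^{d+1}=(M/R)^{d+1}$. There are none if $\gamma R^2\ge\ell$. Since the center is uniform,
$$\mathbb E\#(\Phi(Y)\triangle B)\lesssim R\ell^{d-1}(M/R)^{d+1}.$$
This proves the upper bound. The triangle inequality gives the lower bound when $R\ge CM$.

**Part 3.** Let $\phi$ be a bounded smooth function on windows that equals the rule of $\Phi$ in a neighborhood of every binary pattern. Put
$$E(x)=\frac2{\beta^2}\sum_u\Big(\frac{x_u^2}2-a\,x_u\,\phi(x|_{D(u,R)})\Big).$$
At a binary image all derivatives of $\phi$ vanish, so $\frac{\beta^2}2\nabla E(Y)=Y-a\Phi(Y)$. Hence $X_1=a\Phi(Y)+\beta\xi_0$.

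If $\Phi(Y)$ has the law of $Y$, then $X_1$ has exactly the target law, and the contrastive divergence gradient is zero. Thresholding at $a/2$ misreads each pixel with probability at most $e^{-a^2/(8\beta^2)}$. The failure of label retention therefore persists even when the target domain can be segmented arbitrarily well. ∎
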